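# An Obviously Strategy-Proof Procedure with O(n log n) Communication for House Markets on Connected Condorcet Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In house markets with at least three agents and unrestricted strict preferences, no procedure is Pareto-optimal, individually rational and obviously strategy-proof. With single-peaked preferences, the Crawler (Bade, 2019) has all three properties. Beynier et al. (2020) bounded its communication by $O(n^2)$ bits and introduced the Diver, which is linear but only checks Pareto-optimality. We extend the Diver to a trading procedure, the *Climber*. It has the three properties on every connected Condorcet domain of strict preferences, and the agents send $O(n\log n)$ bits. When every resource can be ranked first, this is asymptotically optimal even without incentive constraints. On single-peaked and single-crossing domains, $5n$ questions suffice. We also prove a converse: on a directly connected domain, the three properties are compatible only if it is a Condorcet domain.

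## 1. Introduction

In a house market (Shapley and Scarf, 1974), each of $n$ agents owns one indivisible resource, and the resources are to be exchanged without money. When all strict preferences are allowed, Top Trading Cycles (TTC) is the only Pareto-optimal, individually rational and strategy-proof rule (Ma, 1994). Its strategy-proofness is not easy for participants to see. S. Li (2017) calls a procedure *obviously strategy-proof* if, whenever an agent could deviate, the worst outcome of being sincere is at least as good as the best outcome of deviating. He shows that TTC has no such implementation for $n\ge 3$.

Restricting preferences can remove this obstacle. Bade (2019) designed the Crawler, which is Pareto-optimal, individually rational and obviously strategy-proof on the single-peaked domain. Huang and Tian (2024) placed it in a larger family of rules, and Tamura (2023b) characterized all rules with the three properties on that domain as *crawler-jumper rules*. On the single-dipped domain, TTC itself is obviously strategy-proof (Tamura, 2023a). Goel and Tamura (2025) identified the domains on which Ma's uniqueness theorem holds, a result about ordinary strategy-proofness. We know of no corresponding description of the domains on which exchange can be made obvious.

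Beynier et al. (2020) examined how much the agents have to say. They bounded the communication of the Crawler by $O(n^2)$ bits. By replacing its repeated screenings with backtracking they obtained the Diver, which uses $O(n)$ bits. However, the Diver stops as soon as it detects that a trade is possible. Two questions follow. Can one keep the economy of the Diver and still carry out the trades, with the incentives of the Crawler? And which property of single-peaked preferences makes this possible?

This paper answers both questions for *directly connected* domains. These are the domains in which one can move between any two orders by adjacent swaps without swapping any pair twice (Sato, 2013). For such a domain there are only two possibilities.

- If it contains a Condorcet cycle, no procedure is Pareto-optimal, individually rational and obviously strategy-proof, however much it communicates.
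- Otherwise, there is such a procedure using $O(n\log n)$ bits, which is the order of magnitude needed to write down an allocation.

The positive result needs only connectedness, and it passes to subdomains. With a theorem of G. Li (2025), it therefore covers every peak-pit domain. Examples are single-crossing domains, domains that are single-peaked on each triple without having a common axis, and the alternating domains of Fishburn (1997). On the single-peaked domain our rule must belong to Tamura's family. Our contribution there is its cost: $5n$ questions and $n\log n+O(n)$ bits, with an optimal leading term.

We first show that the resources which can be ranked first form a tree, whose edges survive the departure of other resources (Section 3). We then define the Climber, which runs the Diver's backtracking on this changing tree, and analyze its incentives and communication (Section 4). The impossibility result comes last (Section 5).

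## 2. Preliminaries

Let $\mathcal N=\{a_1,\dots,a_n\}$ be the agents and $\mathcal R=\{r_1,\dots,r_n\}$ the resources. An allocation $\pi$ gives a distinct resource $\pi_{a_i}$ to each agent. The initial allocation $\pi^0$ is arbitrary and fixed. A *domain* $D$ is a nonempty set of strict linear orders on $\mathcal R$, common to all agents and known to the center. A profile $L$ specifies an order $\succ_i\in D$ for each agent.

We write $\succeq$ for "preferred or equal", and $top_R(\succ)$ for the best resource of $R\subseteq\mathcal R$. We say that $xyz$ *occurs* if $x\succ y\succ z$ for some order of $D$. Logarithms are in base 2 unless indicated.

An allocation is *Pareto-optimal* if no other allocation is at least as good for every agent. It is *individually rational* if $\pi_{a_i}\succeq_i\pi^0_{a_i}$ for all $i$.

A *procedure* is deterministic and asks finitely many questions, one at a time. The previous answers, which are public, determine the next question or the final allocation. Each order of $D$ has one sincere answer to each question. An agent may lie, but her answers taken together must be those of some order of $D$. We write $\pi(L)$ for the outcome of the sincere execution on $L$. A procedure is Pareto-optimal, or individually rational, if $\pi(L)$ always is.

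**Definition 1 (Obvious strategy-proofness).** A procedure is obviously strategy-proof if, whenever the executions on two profiles $L$ and $L'$ first differ in an answer of $a_i$,
$$\pi(L)_{a_i}\succeq_i\pi(L')_{a_i},$$
where $\succ_i$ is her order in $L$. The two profiles may also differ for the other agents.

This is the notion of S. Li (2017). Restricting attention to procedures of this form loses no generality (Ashlagi and Gonczarowski, 2018; Mackenzie, 2020).

As in Beynier et al. (2020), the *communication* of a procedure is the worst-case number of bits sent by the agents. The possible answers to each question are written in a prefix code. All the above properties, and upper bounds on communication, are preserved when a procedure is restricted to a subdomain.

**Definition 2 (Condorcet domains).** A domain is a *Condorcet domain* if there is no triple for which $xyz$, $yzx$ and $zxy$ all occur. It is *peak-pit* if every triple contains a resource that is never first in the triple, or one that is never last. A triple is *free* if all six of its orders occur.

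Condorcet domains are those on which the majority relation of an odd number of voters is always transitive. Every peak-pit domain is a Condorcet domain.

**Definition 3 (Connectedness).** Two orders are *neighbours* if they disagree on exactly one pair, which is then adjacent in both. A domain is *connected* if any two of its orders are joined by a path of neighbours inside it. It is *directly connected* if the path can always be chosen so that no pair is swapped twice.

The unrestricted, single-peaked and single-dipped domains are directly connected. So is the set of strict orders induced by any open convex set of utility vectors, because a generic segment crosses the indifference hyperplanes one at a time and at most once each. The same argument applies to Euclidean preferences in any dimension, when no two pairs of resources have the same bisector.

We will use two standard facts.

**Observation 1.**

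1. A connected Condorcet domain is peak-pit.
2. In a directly connected domain, if $xyz$ and $yzx$ occur, so does $yxz$. In particular, such a domain either is a Condorcet domain or has a free triple.

*Proof.* The six orders of a triple form a hexagon under adjacent swaps, and a connected domain restricts to an arc of it. Any five of the six orders contain a Condorcet cycle. Up to renaming, four consecutive orders are either $xyz,yxz,yzx,zyx$, where $y$ is never last, or $xyz,xzy,zxy,zyx$, where $y$ is never first. This proves the first item.

A path from $xyz$ to $yzx$ that swaps no pair twice keeps $y$ above $z$, so it passes through $yxz$. Applying this three times to a Condorcet cycle gives the three other orders. ∎

**Example 1.** Writing only the indices of four resources, let
$$D=\{1234,\ 2134,\ 1324,\ 3124,\ 1243,\ 1423,\ 4123\}.$$
This domain is connected, and in each triple the smallest index is never last. It is single-peaked on no axis, since $r_1$ would have to be adjacent to each of $r_2$, $r_3$ and $r_4$.

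## 3. The tree of top resources

In Sections 3 and 4, $D$ is a connected Condorcet domain unless stated otherwise.

For a nonempty set $R\subseteq\mathcal R$, define a graph $T_R$ on the vertex set $\{top_R(\succ):\ \succ\,\in D\}$. Distinct vertices $x$ and $y$ are joined if two neighbours in $D$ have tops $x$ and $y$ in $R$. These two orders disagree only on $\{x,y\}$, so both rank $x$ and $y$ above the rest of $R$. In Example 1, $T_{\mathcal R}$ is a star centered at $r_1$. Once $r_1$ is removed, the graph is the path $r_3,r_2,r_4$.

In general some resources of $R$ are not vertices, and removing a resource may create many vertices and edges. But it is immediate from the definition that **a vertex survives until it is removed, and an edge survives until one of its ends is removed**.

The following lemma underlies both the incentives and the communication bound.

**Lemma 1.** Let $\{x,y\}$ be an edge of $T_R$, and let $\succ,\succ'\in D$ satisfy $x\succ y$ and $y\succ' x$. Then no resource of $R$ is preferred to $x$ in both orders.

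*Proof.* Suppose that $z\in R$ is. Then $z\notin\{x,y\}$, the order $\succ$ restricts to $zxy$, and $\succ'$ ranks $x$ last in this triple. Since $\{x,y\}$ is an edge, $xyz$ and $yxz$ occur as well. Each of the three resources is thus sometimes first and sometimes last, contradicting Observation 1. ∎

**Lemma 2.** The graph $T_R$ is a tree. For each edge $\{x,y\}$ and each $\succ\,\in D$, we have $x\succ y$ if and only if $top_R(\succ)$ lies on $x$'s side of the edge.

*Proof.* Following the top in $R$ along paths of $D$ shows that $T_R$ is connected.

Fix an edge $\{x,y\}$. Two orders with the same top $z$ in $R$ agree on $\{x,y\}$. This is clear if $z\in\{x,y\}$, and follows from Lemma 1 otherwise. The vertices therefore split into a set $V_x\ni x$, whose orders prefer $x$ to $y$, and a set $V_y\ni y$, whose orders prefer $y$ to $x$.

An edge between $V_x$ and $V_y$ comes from two neighbours that disagree on $\{x,y\}$, so it is $\{x,y\}$ itself. Hence every edge is a bridge, and the sides of $\{x,y\}$ are $V_x$ and $V_y$. ∎

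Every order thus improves along each path of $T_R$ leading to its top. In other words, it is single-peaked on this tree in the sense of Demange (1982). See Puppe (2018) for a related link between connected Condorcet domains and single-peakedness.

Fix a reference order $\succ_0\in D$ and root every $T_R$ at $top_R(\succ_0)$. We write $(p,c)$ for an edge with parent $p$ and child $c$, and $T_R(c)$ for the subtree rooted at $c$. By Lemma 2,
$$p\succ_0 c,\qquad\text{and}\qquad top_R(\succ)\in T_R(c)\iff c\succ p. \tag{1}$$
A surviving edge therefore keeps its orientation. Also, the root stays the root until it is removed.

All our questions have the following form.

**Definition 4 (Answer for a set).** Let $Z$ be a connected set of vertices of $T_R$. The *answer of $\succ$ for $Z$* is $top_R(\succ)$ if this resource is in $Z$. Otherwise it is the edge through which the path from $Z$ to $top_R(\succ)$ leaves $Z$.

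When the answer is an edge, its end in $Z$ is $top_Z(\succ)$, by Lemma 2.

**Lemma 3.** Suppose that $\succ$ and $\succ'$ have different answers for $Z$. If $r\in R$ and $r\succeq' top_Z(\succ')$, then $top_Z(\succ)\succeq r$.

*Proof.* Let $x=top_Z(\succ')$. Since $top_Z(\succ)\succeq x$, it suffices to show that $x\succeq r$. We may assume $r\succ' x$. The answer of $\succ'$ is then an edge $\{x,y\}$ with $y\notin Z$ and $y\succ' x$.

The order $\succ$ has another answer, so its top is not on $y$'s side of this edge. Thus $x\succ y$, and Lemma 1 gives $x\succ r$. ∎

## 4. Trading with obviously dominant strategies: the Climber

The Climber maintains the set $R$ of remaining resources and a set of *marked* edges of $T_R$. A mark on $(p,c)$ records that the agent holding $c$ would rather have $p$. It lasts as long as the edge does. New edges are unmarked.

To *visit* a resource $x$, the center asks its holder to vacate it and become active. Her *zone* consists of $x$ and the descendants joined to $x$ by marked edges only. She gives her answer for the zone, which is of one of three kinds.

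1. **Up:** the edge from $x$ to its parent. She takes hold of $x$, the edge is marked, and the visit ends.
2. **Down:** an edge $(z,c)$ with $z$ in the zone and $c$ outside. We say that she *opens* this edge. The center visits $c$ and then asks her again.
3. **Pick:** a resource $z$ of the zone. She leaves with it. If $z=x$, the visit ends. Otherwise the agent who held $z$ becomes the active agent of this visit.

Two features save communication. A pick displaces at most one agent, whereas in the Crawler a whole block of agents may move. Moreover, a new edge is examined only when somebody wants to cross it.

**Algorithm 1: The Climber procedure**

```
R ← all resources; each agent holds her initial resource; no edge is marked
while R ≠ ∅ do Visit(root of T_R)

Visit(x):
    a ← holder of x;  x becomes vacant
    loop
        Z ← x and its descendants joined to x by marked edges only
        ask a for her answer for Z
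        if it is the edge above x then                      // up
            a holds x;  mark this edge;  return
        else if it is an edge (z,c) then                    // down
            Visit(c)
        else it is a resource z                             // pick
            a leaves with z;  R ← R \ {z}
            if z = x then return
            a ← the agent who held z
```

**Example 2.** Take the domain of Example 1 with reference order $1234$, and let $a_i$ own $r_i$. Agent $a_1$ has order $4123$, agent $a_4$ has $3124$, and the other two have $1234$.

1. The root $r_1$ is visited, and $a_1$ opens $(r_1,r_4)$.
2. Agent $a_4$ answers up. The zone of $a_1$ becomes $\{r_1,r_4\}$, and she picks $r_4$.
3. Agent $a_4$ takes over the visit of $r_1$ and opens $(r_1,r_3)$.
4. Agent $a_3$ answers up, and $a_4$ picks $r_3$.
5. Agent $a_3$ takes over and picks $r_1$. Finally $a_2$ picks $r_2$.

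On the single-peaked domain, with the axis as reference order, $T_R$ is the axis restricted to $R$. Until the first "up", all zones are singletons, and the three answers amount to wanting a smaller resource, passing, and keeping one's own. Stopped at that point, the Climber is the Diver.

We begin the analysis with some invariants.

**Lemma 4.** The following hold throughout any execution.

- (a) The resources whose visits are in progress are the only vacant ones. Listed in the order in which these visits began, each is a strict descendant of the previous one.
- (b) If $(p,c)$ is marked, then $c$ has a holder, and she prefers $p$ to $c$.
- (c) If an agent answers down for a zone $Z$, her next zone contains $Z$.
- (d) No edge is opened twice.

*Proof.* (a) Let $x$ be the resource of the innermost visit. A new visit starts at a strict descendant of $x$. A pick removes a strict descendant of $x$, or removes $x$ and ends its visit. So the path from the root to any resource still being visited survives. When a visit ends, its resource is held or removed. This proves (a) by induction. In particular, every vertex of the current zone other than $x$ has a holder, as does the lower end of an opened edge, so the algorithm is well defined.

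(b) The edge is marked when an agent whose top is outside $T_R(c)$ takes hold of $c$. She prefers $p$ to $c$ by (1). Visits start only at the root or through unmarked edges, so she remains the holder while the edge survives.

(c) Let $(z,c)$ be the opened edge. By (a), each resource removed during the visit of $c$ belongs to the subtree of $c$ at that time. Inductively, $Z$ is still connected by its marked edges, contains $z$ and does not contain $c$. It therefore lies outside this subtree, and loses no vertex or edge.

(d) When the visit of $c$ ends, either $(z,c)$ is marked or $c$ has been removed. ∎

**Theorem 1.** On a connected Condorcet domain, the Climber terminates and is Pareto-optimal, individually rational and obviously strategy-proof.

*Proof.* Let $m$ be the number of opened edges, which is finite by Lemma 4(d). Each "up" ends a visit started by a "down", and each pick removes a resource. So the procedure terminates after at most
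$$n+2m \tag{2}$$
questions, and every agent picks exactly once. Each agent picks her best remaining resource. The outcome is thus that of a serial dictatorship, and it is Pareto-optimal.

For the other two properties we first show:

($*$) *An agent who holds $x$ is next asked about a zone containing $x$ or a resource she prefers to $x$.*

If she becomes active because $x$ is visited, her zone contains $x$. Otherwise $x$ has just been picked during the visit of a strict ancestor $x'$. The path from $x'$ to $x$ was then marked. Let $(p,x)$ be its last edge. She prefers $p$ to $x$ by Lemma 4(b). The marked path from $x'$ to $p$ survives, so $p$ is in her zone.

Next we show:

($**$) *An agent with order $\succ$ who is asked about a zone $Z$ ends with a resource at least as good as $top_Z(\succ)$.*

At her last question she receives the best resource of her zone. It is therefore enough to check that this best resource never gets worse from one of her questions to the next. After a "down", this follows from Lemma 4(c). If she answers up during the visit of $x$, then $top_Z(\succ)=x$. She then holds $x$, and ($*$) applies.

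Individual rationality follows by applying ($*$) to her initial resource and ($**$) to her first question.

Finally, suppose that the executions on $L$ and $L'$ first differ when an agent is asked about $Z$, with remaining set $R$. Let $\succ$ and $\succ'$ be her two orders, and let $r,r'\in R$ be her two outcomes. By ($**$), we have $r\succeq top_Z(\succ)$ and $r'\succeq' top_Z(\succ')$. Lemma 3 gives
$$r\succeq top_Z(\succ)\succeq r',$$
which is obvious strategy-proofness. ∎

We now turn to communication. The difficulty is that removing a vertex of high degree can erase many marks at once. Divide the execution into $n$ *phases*, each ending with a pick. The tree does not change within a phase.

**Lemma 5.** Every edge opened during a phase lies on the path from the root to the resource picked at the end of that phase.

*Proof.* Suppose that $a$ opens $(z,c)$, so that her top is in $T_R(c)$. The holder of $c$ then picks in $T_R(c)$, opens an edge inside $T_R(c)$, or answers up. In the last case $a$ is asked again, with the same top and with $c$ in her zone. She then picks in $T_R(c)$ or opens an edge inside it. By induction, the pick that ends the phase is in $T_R(c)$. ∎

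For the analysis only, define the *weight* $w(x)$ of a vertex as the number of agents whose top in $R$ lies in $T_R(x)$. All $n$ agents are counted, including those who have left.

**Lemma 6.** The weight of a vertex never decreases before the vertex is removed.

*Proof.* Let $R'$ be obtained from $R$ by removing a resource other than the vertex $x$. If $x$ is the root of $T_{R'}$, its new weight is $n$. Otherwise it has a parent $p$ in $T_R$ and a parent $p'$ in $T_{R'}$. By (1), $p\succ_0 x$ and $p'\succ_0 x$.

An order $\succ$ counted in the old weight satisfies $x\succ p$. Lemma 1, applied to the edge $\{x,p\}$ and the orders $\succ$ and $\succ_0$, gives $x\succ p'$. By (1), this order is counted in the new weight. ∎

**Theorem 2.** On a connected Condorcet domain, the Climber asks at most $6n\log n+5n$ questions, and its answers can be encoded with $O(n\log n)$ bits in total. The constant does not depend on the domain.

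*Proof.* We adapt the heavy-light argument of Sleator and Tarjan (1983). Call an opened edge $(p,c)$ *heavy* if $w(c)>\frac23w(p)$ when it is opened, and *light* otherwise.

*Light edges.* Within a phase, consider the path from the root to the picked resource. The weights along it start at $n$ and never increase. They end at a value of at least 1, since the picking agent is counted. By Lemma 5, at most $\log_{3/2}n\le 2\log n$ light edges are opened in the phase. The total is at most $2n\log n$.

*Heavy edges.* Fix a resource $p$, and let $(p,c_1),\dots,(p,c_k)$ be its heavy edges in order of opening. The $c_j$ are distinct by Lemma 4(d). Let $w_j$ denote the weights at the $j$-th opening. For each $j<k$ there are two cases.

- The resource $c_j$ is still present at the next opening. It is then still a child of $p$. By Lemma 6,
$$w_{j+1}(p)\ \ge\ w_j(c_j)+w_{j+1}(c_{j+1})\ >\ \tfrac23w_j(p)+\tfrac23w_{j+1}(p),$$
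so $w_{j+1}(p)>2w_j(p)$. Since $1\le w_1(p)\le\dots\le w_k(p)\le n$, this case arises at most $\log n$ times for $p$.
- The resource $c_j$ has been removed. Its parent at the time of removal was $p$. Each resource is removed once, so this case arises at most $n$ times over all $p$ together.

Counting also the last heavy edge of each $p$, there are at most $n\log n+2n$ heavy edges. Hence $m\le 3n\log n+2n$, and (2) gives the bound on questions.

*Encoding.* Naming every answer explicitly would cost another factor of $\log n$, which we avoid as follows. Let $q$ be the largest number of questions in any execution.

An execution is determined by the order in which the resources are picked, together with the sequence of kinds of answers. Indeed, an "up" involves no choice, and a pick takes the next resource in that order. By Lemma 5, a "down" opens the edge that leaves the zone towards that resource. There are therefore at most $n!\,3^q$ executions.

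For a sequence $h$ of answers, let $E(h)$ be the number of executions that begin with $h$. Encode the answer extending $h$ to $h'$ with $\lceil\log(E(h)/E(h'))\rceil$ bits. Such a prefix code exists by Kraft's inequality. The logarithms telescope along an execution, so its total length is at most
$$\log(n!\,3^q)+q\ \le\ \log n!+3q, \tag{3}$$
which is $O(n\log n)$. ∎

G. Li (2025, Theorem 1) proves that every peak-pit domain that is maximal for inclusion among peak-pit domains is directly connected. Restricting the Climber to a subdomain gives the following.

**Corollary 1.** Every peak-pit domain, connected or not, admits a Pareto-optimal, individually rational and obviously strategy-proof procedure using $O(n\log n)$ bits.

When the trees are paths, the Climber asks linearly many questions, as the Diver does. Recall that a domain is *single-crossing* if its orders can be listed so that each pair changes its ranking at most once along the list.

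**Proposition 1.** On a single-peaked or single-crossing domain, the Climber (run on a connected extension if needed) asks at most $5n$ questions and uses at most $n\log n+O(n)$ bits.

*Proof.* In the single-peaked case, run it on the full domain of the axis. The two best resources of $R$ are always consecutive in $R$ along the axis, so $T_R$ has maximum degree at most 2.

In the single-crossing case, insert shortest sequences of adjacent swaps between consecutive orders of the list. The result is a connected single-crossing domain, hence a Condorcet domain, whose only neighbours are consecutive orders. Each resource is the top in $R$ on an interval of the list, so again the degrees are at most 2.

In both cases a removal destroys at most two edges. Every edge is eventually destroyed, so $m\le 2n$ by Lemma 4(d). The bounds follow from (2) and (3). ∎

A counting argument gives the matching lower bound.

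**Proposition 2.** Let $D$ be any domain in which each resource is ranked first by some order. Every Pareto-optimal procedure on $D$ uses at least $\log n!=n\log n-O(n)$ bits.

*Proof.* For each allocation, there is a profile in which it gives every agent her first choice. It is then the only Pareto-optimal allocation. The procedure thus has at least $n!$ executions, and their encodings form a prefix-free set. ∎

On all connected Condorcet domains of this kind, obvious strategy-proofness therefore costs at most a constant factor in communication. On the full single-peaked domain it costs only a lower-order term.

## 5. Outside Condorcet domains

With three agents and unrestricted preferences, the three properties are incompatible by the results of Ma (1994) and S. Li (2017). We show that this small market can be isolated in every directly connected domain with a Condorcet cycle. Some care is needed, because the resources of the cycle might never be ranked first, and other resources might be ranked between them. For completeness, the last step gives a direct proof of the three-agent obstruction.

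**Theorem 3.** If $D$ is directly connected and is not a Condorcet domain, then no procedure on $D$ is Pareto-optimal, individually rational and obviously strategy-proof.

*Proof.* *Step 1: choosing a triple.* Call a set *reachable* if it is obtained from $\mathcal R$ by repeatedly deleting a resource that some order of $D$ ranks first in the current set. By Observation 1, $\mathcal R$ contains a free triple. Let $R$ be a smallest reachable set containing a free triple, and let $F=\{x,y,z\}$ be such a triple.

By minimality, $top_R(\succ)$ belongs to every free triple of $R$, for each $\succ\,\in D$. Thus $top_R(\succ)=top_F(\succ)$ for all orders. Each of $x,y,z$ is then the top in $R$ of some order. It follows that $F$ is the only free triple of $R$.

*Step 2: every order of $F$ occurs above the rest of $R$.* By symmetry it suffices to treat $xyz$. Any two orders of $F$ that disagree on one pair are restrictions of neighbours in $D$. To see this, join two orders of $D$ extending them by a path that swaps no pair twice.

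First take neighbours restricting to $yzx$ and $zyx$. Their tops in $R$ are $y$ and $z$. So $yzv$ and $zyv$ occur for every $v\in R\setminus F$.

Now take neighbours $\succ$ and $\succ'$ restricting to $xyz$ and $xzy$. The resources $y$ and $z$ are adjacent in both. If some $v\in R\setminus F$ were above them, then $vyz$ and $vzy$ would occur. By Observation 1, so would $yvz$ and $zvy$. The triple $\{v,y,z\}$ would be free, contradicting Step 1. Hence $x,y,z$ are the first three resources of $R$ under $\succ$.

Choose one order of $D$ with this property for each of the six orders of $F$. We refer to these six orders by their restrictions to $F$.

*Step 3: isolating three agents.* Suppose that a procedure has the three properties. Consider the following product set $P$ of profiles.

- The owner of each deleted resource has a fixed order that justified its deletion.
- The owners of $R\setminus F$ have arbitrary fixed orders.
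- Each owner of a resource of $F$ has any of the four chosen orders in which her own resource is not first in $F$.

By individual rationality and induction on the deletions, the agents of the first group keep their resources. By individual rationality again, the owners of $F$ share $F$ among themselves. If their tops in $F$ are distinct, Pareto-optimality forces each to receive her top. Both cyclic exchanges arise in this way, so the outcome is not constant on $P$.

*Step 4: the contradiction.* Consider the first question at which the executions on $P$ do not all agree. Every profile of $P$ reaches it, and it is addressed to an owner of $F$, say the owner of $x$. Let $\succ$ be her order $yzx$, and let $\succ'$ be one of her four orders that gives a different answer.

Let $L\in P$ give her $\succ$, give $zyx$ to the owner of $y$, and give $yzx$ to the owner of $z$. Neither of these two agents accepts $x$, so she receives $x$.

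Let $L'\in P$ give her $\succ'$, and choose the other two orders so that the three tops in $F$ are distinct. She then receives $y$ or $z$. Under $\succ$ she prefers both to $x$, which contradicts Definition 1. ∎

Theorems 1, 2 and 3 together give the announced dichotomy.

**Corollary 2.** For a directly connected domain $D$ of strict preferences and any initial allocation, the following are equivalent.

1. $D$ is a Condorcet domain.
2. Some procedure on $D$ is Pareto-optimal, individually rational and obviously strategy-proof.

When they hold, the procedure can be chosen to use $O(n\log n)$ bits.

Connectedness alone would not suffice in Theorem 3. Add the order $zxy$ to the four orders that are single-peaked on the axis $z\lhd y\lhd x$. The resulting domain is connected and contains a Condorcet cycle. Yet the Crawler, screening from $z$, keeps its three properties. An agent with the extra order never passes while three resources remain, and all orders on two resources are single-peaked.

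## 6. Future work

Our results do not classify the domains that are neither peak-pit nor directly connected. The last example shows that the Condorcet condition cannot be the answer in full generality.

Several quantitative questions also remain. We do not know whether a linear number of questions is achievable on all connected Condorcet domains, or whether the Crawler's own allocation has an obviously strategy-proof implementation with $O(n\log n)$ bits. We have also not bounded the center's running time, which depends on how the domain is represented. Finally, it would be interesting to extend the Climber to preferences with indifferences.
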